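# No Isotropic LoRA: A Topological Obstruction in Low-Rank Adaptation, and How Extra Rank Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) rescales the full fine-tuning gradient by the singular values of its factors. The recent SDS-LoRA method seeks to remove this anisotropy by changing the parameterization while leaving the optimizer alone. We prove a general obstruction to this goal. Take any continuous semialgebraic parameterization of updates of rank at most $r$ that is twice differentiable where the rank equals $r$, with any number of parameters. Arbitrarily near every point where the rank drops, there are parameters at which the smallest singular value of the Jacobian is $O(\sigma_r)$, where $\sigma_r$ is the $r$-th singular value of the update. LoRA attains this order, so no such parameterization improves on its worst case. Gradient descent can then need $\Omega(\kappa^2)$ steps on an isotropic quadratic whose target has condition number $\kappa$. The obstruction is topological, and it disappears if the output rank may exceed $r$ by a constant factor. We construct a parameterization with $O(r(m+n))$ parameters that represents every $m\times n$ update of rank at most $r$ and whose Jacobian is arbitrarily close to an isometry. On it, unmodified gradient descent has essentially the local convergence rate of full fine-tuning.

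## 1 Introduction

LoRA [1] adapts a pretrained $m\times n$ weight matrix by training an update $W=BA$ of rank at most $r$. This saves parameters, but it changes the dynamics. If $G$ is the full fine-tuning gradient, a gradient step on the factors moves $W$ along $BB^\top G+GA^\top A$, so directions with small singular values are learned slowly. Oh, Baik and Lee [2] call this *anisotropic gradient scaling*.

Preconditioning cancels the effect [3, 4], but it modifies the optimizer, and its factor updates blow up when the factors become singular. Oh et al. propose to solve the problem in the parameterization. Their SDS-LoRA backpropagates through orthonormal bases and produces the desired projected gradient plus an error term $E$. Their condition-number-free rate assumes $E\approx0$, and they leave a formal justification open. Behind this assumption lies a basic question:

> Does *any* parameterization of rank-$r$ updates scale gradients isotropically, even up to a constant factor?

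There are reasons to expect a positive answer. For positive semidefinite matrices, the map $Z\mapsto(ZZ^\top)^{1/2}$ succeeds. For rectangular matrices, normalizing the factors succeeds on an open set of parameters (Section 4). One is also free to add parameters, extra factors, or a whole network that outputs the factors.

We show that the answer is nevertheless no under mild regularity assumptions, and that it becomes yes when the rank constraint is relaxed. Our contributions are the following:

- We prove a sharp impossibility theorem for parameterizations with output rank at most $r$ (Theorem 3.2). It assumes no algebraic form, no symmetry, no bound on the number of parameters, and no differentiability where the rank drops.
- We show that a custom backward pass can restore isotropy only by blowing up at the rate that preconditioners do (Corollary 3.3).
- We construct a nearly isometric parameterization in the same regularity class, with output rank $O(r)$ and $O(r(m+n))$ parameters (Theorem 3.4).
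- We derive a separation in the local convergence of gradient descent (Theorem 3.5).

## 2 Related Work

**Conditioning of LoRA.** Earlier analyses concern particular maps. Absil et al. [5] observe that the product map with the Euclidean metric cannot be made a Riemannian submersion. Castin et al. [6] compute LoRA's Hessian spectrum for matrix factorization and show that balanced factors are best conditioned. GPart [7] is exactly isometric, but it is linear, and a linear map needs $mn$ parameters to represent all rank-one updates.

**General parameterizations.** Li et al. [8] compare fine-tuning methods as smooth maps. The closest impossibility result is due to Levin, Kileel and Boumal [9]: no everywhere smooth parameterization of bounded-rank matrices preserves first-order stationarity at rank-deficient points. Their argument uses linearity of the derivative at such a point. It does not apply to normalized maps, which are not differentiable there, and it gives no rate. Our proof is instead related to classical restrictions on fibrations of spheres [10].

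**Decoders and bi-Lipschitz extensions.** Our construction uses restricted isometries [11] and a fixed-point equation modeled on singular value projection [12]. Lipschitz decoders were obtained from extension theorems in [13]. We borrow two ideas from Mahabadi et al. [14]: appending a residual to a decoder, and turning along a slow logarithmic spiral. Their general extension theorem would give distortion about $3$ in a larger ambient space, without control of rank or smoothness.

## 3 Main Results

### 3.1 Preliminaries

Throughout, $1\le r<\min(m,n)$. Let $\mathcal M_{\le r}$ and $\mathcal M_r$ be the real $m\times n$ matrices of rank at most $r$ and exactly $r$. For $W\in\mathcal M_r$, let $T_W$ be the tangent space of $\mathcal M_r$, and let $\kappa(W)=\sigma_1(W)/\sigma_r(W)$. Unmarked norms are Euclidean or Frobenius.

We call a set or map *tame* if it is definable in a fixed polynomially bounded o-minimal structure [15]. The reader may take this to mean semialgebraic, which covers arithmetic, roots, and QR, polar and singular value decompositions. The subanalytic structure also covers, locally, all analytic functions.

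**Definition 3.1.** Let $\Theta\subseteq\mathbb R^N$ be open. A map $\Phi:\Theta\to\mathbb R^{m\times n}$ is a *regular parameterization* if it is continuous, tame near each point, and $C^2$ on the open set
$$\Theta_r=\{\theta:\operatorname{rank}\Phi(\theta)\ge r\}.$$
It is *rank-exact* if $\Phi(\Theta)\subseteq\mathcal M_{\le r}$. A *rank drop* is a point of $\Theta\cap\partial\Theta_r$.

A rank drop exists whenever $\Theta$ is connected and $\Phi$ represents both zero and some rank-$r$ matrix. LoRA's standard initialization is a rank drop.

Write $W=\Phi(\theta)$ and $J=D\Phi(\theta)$. Backpropagation sends the full gradient $G$ to $J^*G$, so the effective gradient on $W$ is $\tilde G=JJ^*G$. For a rank-exact map and $\theta\in\Theta_r$, the range of $J$ lies in $T_W$. We measure anisotropy by
$$s_{\min}(\theta)=\min_{G\in T_W,\ \|G\|=1}\|J^*G\|,\qquad s_{\max}(\theta)=\|J\|_{\rm op},\qquad \operatorname{cond}(\theta)=\frac{s_{\max}(\theta)}{s_{\min}(\theta)},$$
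with $\operatorname{cond}=\infty$ if $s_{\min}=0$.

The effective gradient sought in [2] is
$$\tilde G_{\rm ideal}=P_{\rm col}G+GP_{\rm row},\tag{1}$$
where $P_{\rm col}$ and $P_{\rm row}$ project onto the column and row spaces of $W$. On $T_W$, this operator has eigenvalues $1$ and $2$.

### 3.2 Anisotropic Gradient Scaling Is Unavoidable at Exact Rank

**Theorem 3.2.** *Let $\Phi$ be a rank-exact regular parameterization and let $\theta_0$ be a rank drop. Every neighborhood of $\theta_0$ contains a rank drop $z$ and a sequence $\theta_j\to z$ in $\Theta_r$ with the following properties, where $W_j=\Phi(\theta_j)$.*

*(a) For a constant $C$ independent of $j$,*
$$s_{\min}(\theta_j)\le C\,\sigma_r(W_j).\tag{2}$$

*(b) We have $s_{\max}(\theta_j)>0$ and $\operatorname{cond}(\theta_j)\to\infty$. If $\Phi(\theta_0)=0$, then also $\operatorname{cond}(\theta_j)\ge c\,\kappa(W_j)$ for a constant $c>0$.*

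The proof is in Appendix A. Near a typical rank drop, the full-rank parameters have the homotopy type of one sphere. The vanishing singular component has two independent directions, left and right, which range over a product of two spheres. If (2) failed, we could lift paths and make the first space behave like a fibration over the second with a compact fiber. The homology of loop spaces forbids this.

**Sharpness.** For LoRA and tangent $G$,
$$\|J^*G\|^2=\|B^\top G\|^2+\|GA^\top\|^2\ge\min\{\sigma_r(A),\sigma_r(B)\}^2\|G\|^2.$$
Also $\sigma_r(BA)\le\|\theta\|\min\{\sigma_r(A),\sigma_r(B)\}$. Hence $s_{\min}\ge\sigma_r(W)/\|\theta\|$ throughout $\Theta_r$, and (2) cannot be improved to $o(\sigma_r)$. **LoRA already has the best worst-case order among all rank-exact regular parameterizations.**

Stop-gradients and preconditioners replace $J^*$ by another operator. The theorem constrains these as well.

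**Corollary 3.3.** *In Theorem 3.2, let the backward pass be any linear map $\mathcal B(\theta)$, so that $\tilde G=J\mathcal B(\theta)G$. There are unit gradients $G_j\in T_{W_j}$ with*
$$|\langle G_j,\tilde G_j\rangle|\le C\,\sigma_r(W_j)\,\|\mathcal B(\theta_j)\|_{\rm op}.$$
*If $\mathcal B$ is bounded near $z$, then $E_j=\tilde G_j-\tilde G_{j,\rm ideal}$ satisfies $\liminf_j\|E_j\|\ge1$.*

*Proof.* Choose $G_j$ attaining $s_{\min}(\theta_j)$ and write $\langle G_j,\tilde G_j\rangle=\langle J^*G_j,\mathcal BG_j\rangle$. The last claim follows from $\langle G_j,\tilde G_{j,\rm ideal}\rangle\ge1$ and $\sigma_r(W_j)\to0$. ∎

Thus isotropy in weight space requires a backward pass of size $\Omega(1/\sigma_r)$ along this sequence. The blow-up of inverse-Gram preconditioners is necessary.

### 3.3 An Isotropic Parameterization with Extra Rank

We now keep the regularity assumptions and still represent every update of rank at most $r$. We only allow other parameters to produce updates of larger rank.

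**Theorem 3.4.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ with the following property. For all $m,n,r$ there is a Lipschitz, semialgebraic, regular parameterization $\Phi:\mathbb R^N\to\mathbb R^{m\times n}$ with $N\le C_\varepsilon r(m+n)$ such that:*

*(a) every matrix of rank at most $r$ is represented by exactly one parameter;*

*(b) every output has rank at most $C_\varepsilon r$;*

*(c) $\Theta_r$ is dense, and at every point of $\Theta_r$,*
$$(1-\varepsilon)I\preceq J^*J\preceq(1+\varepsilon)I.\tag{3}$$

The proof is in Appendix B. By (3), the effective gradient is the orthogonal projection of $G$ onto the range of $J$, up to relative error $\varepsilon$. At every parameter whose output $W$ has rank $r$, this range contains $T_W$. No gradient is stopped or modified.

**Forward pass.** We regard $\theta$ as a linear sketch of the update, taken by a restricted isometry $\mathcal A$. The map is
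$$X=\mathcal T\big(X+\mathcal A^*(\theta-\mathcal AX)\big),\qquad \rho=\theta-\mathcal AX,\qquad \Phi(\theta)=\mathcal F(X+\mathcal A^*\rho)+\mathcal P\rho.\tag{4}$$
The first equation is a contraction that decodes a low-rank matrix $X$. The linear isometry $\mathcal P$ writes the residual $\rho$ into a subspace that is almost orthogonal to all matrices of sufficiently low rank.

The maps $\mathcal T$ and $\mathcal F$ multiply each singular value by $1-\cos\alpha$ and $\sin\alpha$, respectively. The angle $\alpha$ rises slowly from $0$ for small singular values to $\pi/2$ for large ones. Each component is therefore divided between two almost orthogonal channels with weights $\cos\alpha$ and $\sin\alpha$, which nearly preserves length.

### 3.4 Convergence Analysis

Consider gradient descent on $\mathcal L\circ\Phi$:
$$\theta^{(t+1)}=\theta^{(t)}-\eta J^*\nabla\mathcal L(\Phi(\theta^{(t)})).$$
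Write $\mathcal L_t=\mathcal L(\Phi(\theta^{(t)}))$. For the map of Theorem 3.4, at points outside $\Theta_r$ we allow $J$ to be any limit of Jacobians from $\Theta_r$.

**Theorem 3.5.** *(a) Let $\Phi$ and $\theta_j$ be as in Theorem 3.2, with $j$ large. For every $\eta>0$ and every horizon $T$, there is a target $W^\star\in\mathcal M_r\setminus\{W_j\}$, arbitrarily close to $W_j$, such that gradient descent from $\theta_j$ on $\mathcal L(W)=\frac12\|W-W^\star\|^2$ satisfies*
$$\mathcal L_t\ge\frac12\Big(1-\frac{2}{\operatorname{cond}(\theta_j)^2}\Big)^{2t}\mathcal L_0\qquad(0\le t\le T).$$

*(b) Let $\Phi$ be as in Theorem 3.4. Let $\mathcal L$ be $\mu$-strongly convex and $\beta$-smooth, with minimizer $W^\star=\Phi(\theta^\star)$ of rank at most $r$. With $\eta=1/((1+\varepsilon)\beta)$ and any initialization sufficiently near $\theta^\star$,*
$$\|\theta^{(t+1)}-\theta^\star\|\le\Big(1-(1-2\varepsilon)\frac\mu\beta\Big)\|\theta^{(t)}-\theta^\star\|.$$

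The proof is in Appendix C. When $\Phi(\theta_0)=0$, part (a) gives a lower bound of $\Omega(\kappa(W^\star)^2\log(1/\zeta))$ steps to reach a small relative loss $\zeta$. Full fine-tuning solves the same problem in one step.

In part (b), the contraction factor approaches the full fine-tuning factor $1-\mu/\beta$ as $\varepsilon\to0$. It does not depend on the dimensions or on the singular values of $W^\star$, and it includes targets of rank below $r$.

## 4 Examples

### 4.1 Comparison with Related Methods

**Factorizations and manifolds.** Theorem 3.2 covers products of any number of factors, and analytic networks that output LoRA factors. It also covers parameterizations $USV^\top$ with $U,V$ on Stiefel manifolds. Indeed, the theorem is local, and a chart or a continuous Riemannian metric changes singular values by locally bounded factors.

**SDS-LoRA.** This method falls outside Definition 3.1 because its forward map is discontinuous. The discontinuity has a cost. Take $r=1$, unit scaling, factors $b$ and $a^\top$, and bases $\hat b=b/\|b\|$ and $\hat a=a/\|a\|$ refreshed at every step. The forward map is
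$$W=\hat ba^\top+b\hat a^\top=(\|a\|+\|b\|)\,\hat b\hat a^\top.$$
For $G=w\hat a^\top$ with $w\perp b$, the backward pass gives gradient $0$ to $a$ and $w$ to $b$. Therefore
$$\tilde G_{\rm ideal}=G,\qquad E=\frac{\|a\|}{\|b\|}\,G.$$
The error equals the main term at balanced factors and is unbounded in general. This is a worst-case statement, whereas the small errors reported in [2] are averages over training runs.

### 4.2 Role of the Hypotheses

**Rectangular matrices matter.** Let $Z$ have full column rank. The nonzero singular values of the Jacobian of $Z\mapsto(ZZ^\top)^{1/2}$ are $1$, $\sqrt2$, and $\sqrt{2(\sigma_i^2+\sigma_j^2)}/(\sigma_i+\sigma_j)$. All lie in $[1,\sqrt2]$. This is the infinitesimal form of a known bi-Lipschitz bound [16]. A positive semidefinite rank-one matrix has only one direction, so the obstruction is absent.

**Some trajectories can avoid the bad points.** Let $\Phi(b,a)=ba^\top/\ell$, where $\ell^2=\|a\|^2+\|b\|^2$, and set $\Phi(0)=0$. The nonzero singular values of its Jacobian are
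$$\|a\|/\ell,\qquad\|b\|/\ell,\qquad\sqrt{\|a\|^6+\|b\|^6}/\ell^3.$$
On the balanced set, $\operatorname{cond}=\sqrt2$ at every scale. The sequences of Theorem 3.2 occur where one factor is much smaller than the other. The theorem says that no regular rank-exact redesign eliminates all such points.

## 5 Conclusion

Anisotropic gradient scaling is forced by the geometry of rectangular matrices of bounded rank. Every regular parameterization confined to that set has a worst case at least as severe in order as LoRA's, and a bounded backward pass cannot repair it. A constant factor of extra rank and parameters suffices to make the true Jacobian almost isometric.

**Limitations.** Theorem 3.2 does not say that a given training run reaches the bad parameters. It does not cover discontinuous maps or maps with kinks at full-rank points, and Theorem 3.5(a) does not cover optimizers that rebalance or precondition. Theorem 3.4 is an existence result: our constant is exponential in $1/\varepsilon$, and the forward pass uses dense matrices. Theorem 3.5(b) is local. Its neighborhood may depend on the target, and we do not exclude spurious local minima elsewhere.

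## Appendix

- Appendix A proves the obstruction, Theorem 3.2.
- Appendix B gives the construction and proves Theorem 3.4.
- Appendix C proves the convergence bounds, Theorem 3.5.

## A Proof of Theorem 3.2

We use the following standard facts. The first four are in [15], and the last is the polynomially bounded case of [17, Theorem 1].

- **(T1)** A nonempty tame set $Y$ satisfies $\dim(\bar Y\setminus Y)<\dim Y$. It has a point near which a tame $C^2$ change of coordinates turns it into a linear subspace of dimension $\dim Y$.
- **(T2)** A compact tame set is homeomorphic to a finite simplicial complex.
- **(T3)** The curves in a tame family of $C^1$ curves in a bounded set have uniformly bounded lengths. This holds because each coordinate has a uniformly bounded number of monotone pieces.
- **(T4)** If $f,g\ge0$ are continuous and tame on a compact set, and $f$ vanishes wherever $g$ does, then $f\le Cg^\nu$ for some $C$ and some rational $\nu\in(0,1]$.
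- **(T5)** If $f>0$ is tame and $C^1$ on a bounded open set, there are $c>0$ and $\gamma\in(0,1)$ such that $\|\nabla f\|\ge cf^\gamma$ wherever $f$ is sufficiently small.

For a $C^2$ map $S$ from an open set $U\subseteq\mathbb R^N$ to a smooth submanifold $M$ of a Euclidean space, put
$$s_S(x)=\min\{\|DS(x)^*v\|:v\in T_{S(x)}M,\ \|v\|=1\}.$$
The first lemma is the usual horizontal lifting of paths.

**Lemma A.1 (Lifting).** *Suppose $s_S>0$ on $U$. Let $\gamma$ be a piecewise $C^1$ path in $M$ with $\gamma(0)=S(x_0)$. The solution of $\dot x=DS(x)^+\dot\gamma$ with $x(0)=x_0$ satisfies*
$$S(x(t))=\gamma(t),\qquad\|\dot x\|\le\|\dot\gamma\|/s_S(x).$$
*It continues as long as it stays in a compact subset of $U$, and it depends continuously on $x_0$ and $\dot\gamma$.*

*Proof.* The derivative has constant rank, so its pseudoinverse is $C^1$, with norm $1/s_S$. Both $S(x(t))$ and $\gamma(t)$ solve $\dot y=P_{T_yM}\dot\gamma(t)$ on $M$, so they agree. The remaining claims are standard properties of differential equations. ∎

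The next proposition contains the topological obstruction.

**Proposition A.2 (Rank one).** *Let $p,q\ge2$, and let $M$ be the manifold of $p\times q$ matrices of rank one. Let $V\subset\mathbb R^N$ be an open ball, and let $S:V\to M\cup\{0\}$ be continuous, tame, and $C^2$ on $U=\{S\ne0\}$. If $Z=V\cap\partial U$ is nonempty, then $\inf_U s_S=0$.*

*Proof.* Suppose $s_S\ge c>0$. Put $a=p-1$ and $b=q-1$. Separating norm and direction gives
$$M=(0,\infty)\times X,\qquad X=(\mathbb S^a\times\mathbb S^b)/\big((u,v)\sim(-u,-v)\big).$$
The manifold $X$ is compact and connected. Fix $w_0\in X$. Note that $S=0$ on $Z$.

**Step 1: near a suitable point of $Z$, the set $U$ is a sphere up to homotopy.** Let $Y=S^{-1}(\{tw_0:t>0\})$. Since $S$ is a submersion, $Y$ is a tame manifold of dimension $N-a-b$, if nonempty.

Let $x\in U$ tend to $z\in Z$. We can join $S(x)$ to $\|S(x)\|w_0$ in $M$ by a path of length $O(\|S(x)\|)$, which tends to zero. By Lemma A.1 its lift is short and ends in $Y$. The lift exists for the whole path because it stays in the intersection of a small closed ball with the preimage of that path, a compact subset of $U$. Thus $Z\subseteq\bar Y\setminus Y$, and (T1) gives
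$$e:=\dim Z\le N-a-b-1.$$

Use (T1) to choose coordinates on a unit ball $B$, centered at a point of $Z$, in which $Z\cap B=(\mathbb R^e\times\{0\})\cap B$. The set $U\cap B$ is nonempty, and it is open and closed in the connected set $B\setminus Z$. Hence
$$U_0:=U\cap B=B\setminus Z\simeq\mathbb S^l,\qquad l=N-e-1\ge2.$$
Moreover, $tU_0\subseteq U_0$ for $0<t\le1$. We choose the chart with bounded derivative and inverse derivative. After multiplying $S$ by a constant, we may assume $s_S\ge1$ on $U_0$.

**Step 2: the homotopy fiber has finite-dimensional total homology.** Let $w=w_0/8$ and define
$$F=\{(x,\gamma):x\in U_0,\ \gamma\in C([0,1],M),\ \gamma(0)=S(x),\ \gamma(1)=w\}.$$
The compact tame set $Q=\{x:\|x\|\le1/2,\ S(x)=w\}$ embeds in $F$ using constant paths. We claim that every map $k\mapsto(x_k,\gamma_k)$ from a finite complex to $F$ is homotopic to a map into $Q$.

Each path in $M$ consists of a radius function and a direction path in $X$. By linear interpolation, we may replace the radius functions by any continuous positive family with the same endpoints. We may also replace the direction paths by broken geodesics on a sufficiently fine common subdivision. Their lengths are then uniformly bounded, and their velocities depend continuously on $k$ on each subinterval.

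Next move $x_k$ along a segment to $\lambda x_k$, and prepend the path $t\mapsto S(tx_k)$, $\lambda\le t\le1$. This is a homotopy in $F$. Apply (T3) to the family
$$t\longmapsto S(tx)/\|S(tx)\|,\qquad0<t\le1,\quad x\in U_0.$$
It shows that the concatenated direction paths have length at most some $L$ independent of $k$ and $\lambda$.

Now reparameterize each path and change its radius so that it has three parts. It moves radially to radius $\delta$, follows its direction path at that radius, and moves radially to $w$. Its length is at most
$$\|S(\lambda x_k)\|+\delta(L+2)+\tfrac18.$$
Since $S$ is continuous and $S(0)=0$, we can choose $\lambda<1/4$ and $\delta>0$ so that this is below $1/4$ for every $k$.

The lift starting at $\lambda x_k$ has length below $1/4$. It therefore stays in the ball of radius $1/2$, exists for the whole path, and ends in $Q$. These lifts depend continuously on $k$. Sliding each starting point along its lift, while deleting the traversed part of the path, proves the claim.

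Every homology class is carried by a map from a finite complex. Hence $H_*(Q;\mathbb Q)\to H_*(F;\mathbb Q)$ is surjective. By (T2),
$$\sum_j\dim H_j(F;\mathbb Q)<\infty.\tag{5}$$

**Step 3: this contradicts the topology of $X$.** The projection $F\to U_0\simeq\mathbb S^l$ is a fibration whose fiber has the homotopy type of the loop space $\Omega X$. Since $l\ge2$, the path components of $F$ correspond to the elements of $\pi_1(X)$. If $a=1$ or $b=1$, this group is infinite, contradicting (5).

Suppose $a,b\ge2$. Then $\Omega X$ has two components, each homotopy equivalent to $\Omega\mathbb S^a\times\Omega\mathbb S^b$. The rational homology of $\Omega\mathbb S^a$ has dimension one in each nonnegative degree divisible by $a-1$, and vanishes otherwise [18, Chapter VII]. Thus the Betti numbers of $\Omega X$ are
$$\beta_j=2\,\#\{(i,i')\in\mathbb Z_{\ge0}^2:i(a-1)+i'(b-1)=j\}.$$
They are finite but unbounded, since $\beta_{t(a-1)(b-1)}\ge2(t+1)$.

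The Wang exact sequence for a fibration over $\mathbb S^l$ [18, Chapter VII] contains
$$H_{j+1}(F)\longrightarrow H_{j+1-l}(\Omega X)\longrightarrow H_j(\Omega X)\longrightarrow H_j(F).$$
By (5), the outer terms vanish for all large $j$. Hence $\beta_j=\beta_{j-(l-1)}$ for all large $j$. Since $l-1\ge1$, the sequence is eventually periodic and therefore bounded. This is a contradiction. ∎

*Proof of Theorem 3.2.* We write $\sigma_r$ for $\sigma_r(\Phi(\theta))$. We first prove that every neighborhood of $\theta_0$ contains a sequence as in (a).

**Step 1: failure of (a) gives a power improvement.** Take a ball $V$ about $\theta_0$ whose closure lies in the given neighborhood, with $\Phi$ tame near $\bar V$. If there is no such sequence, then $s_{\min}/\sigma_r\to\infty$ at every rank drop in $\bar V$. The function $\sigma_r/(\sigma_r+s_{\min})$, extended by zero outside $\Theta_r$, is then continuous and tame on $\bar V$. By (T4), it is at most $C\sigma_r^\nu$. After shrinking $V$,
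$$s_{\min}\ge c\,\sigma_r^{1-\nu}\qquad\text{on }V\cap\Theta_r.\tag{6}$$

**Step 2: there is a rank drop of rank exactly $r-1$.** Take $\theta\in\Theta_r$ close to $\theta_0$. Decrease the $r$-th singular value of $\Phi(\theta)$ to zero, keeping the rest of its singular value decomposition fixed. By Lemma A.1 and (6), the lift has length at most
$$\int_0^{\sigma_r}\frac{dt}{c\,t^{1-\nu}}=\frac{\sigma_r^\nu}{c\nu}.$$
If $\theta$ is close enough to $\theta_0$, the lift stays in a smaller closed ball inside $V$. It converges to a rank drop $z_1$ with $\operatorname{rank}\Phi(z_1)=r-1$.

**Step 3: reduction to rank one.** Choose orthonormal bases in which $\Phi(z_1)=\operatorname{diag}(\Sigma,0)$, with $\Sigma$ invertible of size $r-1$. On a small ball about $z_1$, form the Schur complement of $W=\Phi(\theta)$:
$$S(\theta)=W_{22}-W_{21}W_{11}^{-1}W_{12}.$$
For $r=1$, take $S=\Phi$. The matrix $S$ has rank $\operatorname{rank}W-(r-1)\le1$, and both of its dimensions are at least two. Block elimination writes $W$ as $\operatorname{diag}(W_{11},S)$ multiplied on each side by a matrix close to the identity. Hence $\|S\|\le2\sigma_r$ on a small enough ball.

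By varying $W_{22}$ alone, we can realize every tangent vector to the rank-one manifold at $S$ by a vector in $T_W$ of the same norm. Therefore
$$s_S\ge s_{\min}\ge c'\|S\|^{1-\nu}.$$
On the rank-one manifold, the derivative of $S\mapsto\|S\|^{\nu-1}S$ has smallest singular value $\nu\|S\|^{\nu-1}$. The map $\hat S=\|S\|^{\nu-1}S$, extended by zero, is thus continuous and tame, and satisfies $s_{\hat S}\ge c'\nu$ wherever it is nonzero. This contradicts Proposition A.2 and proves (a).

**Step 4: proof of (b).** On $\Theta_r$ near $\theta_0$, let $f(\theta)=\|\Phi(\theta)-\Phi(\theta_0)\|$. Since $\Phi(\theta_0)$ has rank below $r$, we have $f\ge\sigma_r>0$. By (T5), on a sufficiently small neighborhood of $\theta_0$,
$$f\le1,\qquad s_{\max}\ge\|\nabla f\|\ge cf^\gamma>0.$$
Choose the sequence in (a) inside this neighborhood. Then
$$\operatorname{cond}(\theta_j)\ge\frac{c\,f(\theta_j)^\gamma}{C\sigma_r(W_j)}\ge\frac cC\,\sigma_r(W_j)^{\gamma-1}\longrightarrow\infty.$$
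If $\Phi(\theta_0)=0$, then $f(\theta_j)^\gamma\ge f(\theta_j)\ge\sigma_1(W_j)$, which gives the remaining bound. ∎

## B Details and Proof of Theorem 3.4

Assume $m\ge n$, by transposing if necessary, and put $\delta=\varepsilon/200$. We use the norm
$$\|H\|_{(K)}=\Big(\sum_{j\le K}\sigma_j(H)^2\Big)^{1/2}=\max\{\langle H,Z\rangle:\operatorname{rank}Z\le K,\ \|Z\|\le1\}.$$

**The angle.** Fix a nondecreasing, piecewise polynomial $C^3$ function $u$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Let $\phi_0=(1+\mathrm iu)/(1-\mathrm iu)$. Choose an integer $p\ge\max|\phi_0'|/\delta$, and set $\phi(x)=\phi_0(x^{1/p})$ and $a=2^{-p}$. Then $\phi$ is semialgebraic and $C^3$, takes values on the quarter circle from $1$ to $\mathrm i$, and satisfies
$$\phi=1\text{ on }[0,a],\qquad\phi=\mathrm i\text{ on }[1,\infty),\qquad x|\phi'(x)|\le\delta.\tag{7}$$

**The threshold.** Fix a piecewise polynomial $C^3$ function $\omega:[0,\infty)\to[0,1]$ that is positive exactly on $(a/4,2)$ and equals $1$ on $[a,1]$. Put $\chi(x)=\int_0^xy\,\omega(y)\,dy$. For a matrix $Y=\sum_j\sigma_ju_jv_j^\top$ of rank greater than $r$, define $\tau>0$ by
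$$\sum_j\chi(x_j)=r\chi(2)+\chi(a/2),\qquad x_j=\sigma_j/\tau.\tag{8}$$

As $\tau$ increases, the left side is nonincreasing and runs from $\operatorname{rank}(Y)\chi(2)$ to zero, so a solution exists. The right side is not an integer multiple of $\chi(2)$. At any solution, some $x_j$ therefore lies in $(a/4,2)$, and the derivative in $\tau$ is nonzero. Thus $\tau$ is unique and is a $C^2$ function of $Y$.

Set
$$k=\lceil2/\chi(a/2)\rceil r+1,\qquad K=16k/a^2.$$
Both are $O_\varepsilon(r)$. Since $\chi(2)\le2$, equation (8) shows that at most $k$ indices have $x_j>a$.

**The spectral maps.** Define $\mathcal R(Y)=\sum_j\sigma_j\phi(x_j)u_jv_j^\top$ if $\operatorname{rank}Y>r$, and $\mathcal R(Y)=\mathrm iY$ otherwise. Let
$$\mathcal T(Y)=Y-\operatorname{Re}\mathcal R(Y),\qquad\mathcal F(Y)=\operatorname{Im}\mathcal R(Y).$$
Both maps are semialgebraic, take values in $\mathcal M_{\le k}$, and equal the identity on $\mathcal M_{\le r}$.

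**Lemma B.1 (Spectral maps).** *The maps $\mathcal T$ and $\mathcal F$ are $3$-Lipschitz from $\|\cdot\|_{(K)}$ to $\|\cdot\|$, and are $C^2$ where $\operatorname{rank}Y\ge r$. At such $Y$, the derivatives $\dot X=D\mathcal T(Y)[H]$ and $\dot F=D\mathcal F(Y)[H]$ have rank at most $2k$ and satisfy*
$$\big|\,\|\dot F\|^2+\|\dot X\|^2-2\langle\dot X,H\rangle\,\big|\le9\delta\|H\|_{(K)}^2.\tag{9}$$

*Proof.* **Step 1: the derivative at fixed threshold.** Suppose $\operatorname{rank}Y>r$, and let $g(x)=x\phi(|x|/\tau)$. For $0<|y|\le|x|$, equation (7) gives
$$|g(x)-g(y)-(x-y)\phi(|x|/\tau)|\le\delta|y|\log(|x|/|y|)\le\delta|x-y|.$$
By continuity, every divided difference $g[x,y]$, including $g[x,x]=g'(x)$, has modulus in $[1-\delta,1+\delta]$. It equals $1$ if $|x|,|y|\le a\tau$.

Complete the singular vectors to orthonormal bases. Apply the Daleckii–Krein formula [19, Theorem V.3.3] to the symmetric dilation of $Y$. At fixed $\tau$, it shows that the derivative of $\mathcal R$ is diagonal in the following orthogonal basis:

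| Basis matrix | Multiplier |
|---|---|
| $u_jv_j^\top$ | $g'(\sigma_j)$ |
| $u_jv_l^\top\pm u_lv_j^\top$, for $j<l\le n$ | $g[\sigma_j,\pm\sigma_l]$ |
| $u_lv_j^\top$, for $l>n$ | $g[\sigma_j,0]$ |

Let $I_+=\{j:x_j>a\}$. Let $\Pi$ project onto the span of the $u_jv_l^\top$ with $j\in I_+$ or $l\in I_+$. Every matrix in this span has rank at most $2k\le K$, so $\|\Pi H\|\le\|H\|_{(K)}$. All multipliers on the orthogonal complement equal $1$.

**Step 2: the contribution of the threshold.** Put $\Gamma=\sum_j\omega(x_j)x_j^2>0$. Differentiating (8) gives
$$D\tau[H]=\langle Z,H\rangle,\qquad Z=\Gamma^{-1}\sum_j\omega(x_j)x_ju_jv_j^\top.$$
We have $\|Z\|\le\Gamma^{-1/2}$, and the nuclear norm of $Z$ is at most $4/a$. Split von Neumann's trace inequality after $K$ terms, and use $\sigma_{K+1}(H)\le\|H\|_{(K)}/\sqrt K$. This yields
$$|D\tau[H]|\le(\Gamma^{-1/2}+k^{-1/2})\|H\|_{(K)}.$$

On the other hand, $\partial_\tau\mathcal R=-\sum_jx_j^2\phi'(x_j)u_jv_j^\top$ involves only indices with $a<x_j<1$. By (7), its norm is at most $\delta\min\{\sqrt\Gamma,\sqrt k\}$. The threshold therefore contributes at most $2\delta\|H\|_{(K)}$ to the derivative.

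Combining the two steps gives $D\mathcal R[H]=(I-\Pi)H+\Xi$, where the real and imaginary parts of $\Xi$ lie in the range of $\Pi$, and
$$\big|\,\|\Xi\|-\|\Pi H\|\,\big|\le3\delta\|H\|_{(K)}.$$
Thus $\dot X=\Pi H-\operatorname{Re}\Xi$ and $\dot F=\operatorname{Im}\Xi$ have rank at most $2k$ and norm at most $3\|H\|_{(K)}$. The expression inside the absolute value in (9) equals $\|\Xi\|^2-\|\Pi H\|^2$, which proves (9).

**Step 3: matrices of rank at most $r$.** At least $r+1$ terms of (8) are positive, so $\tau<4\sigma_{r+1}/a$. Since $\|\mathcal R(Y)-\mathrm iY\|_{\rm op}\le2\tau$, both maps are continuous on the whole matrix space.

Near a matrix of rank exactly $r$, we have $\sigma_r\ge2\tau$. The first $r$ terms of (8) then sum to $r\chi(2)$, which forces $x_j\le a/2$ for $j>r$. Both maps therefore equal the rank-$r$ truncated singular value decomposition, which is smooth there. The derivative bounds extend to these points by continuity.

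Finally, a segment with a full-rank endpoint contains only finitely many rank-deficient matrices. Integrating along such segments and using continuity proves the Lipschitz bounds. ∎

**Lemma B.2 (Linear maps).** *There are integers $N=O_\varepsilon(rm)$ and $n_0=O_\varepsilon(r)$ such that the following holds if $n_0\le n$. There are a linear surjection $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^N$ and a linear isometry $\mathcal P:\mathbb R^N\to\mathbb R^{m\times n}$, with values supported on the first $n_0$ columns, such that*
$$\big|\|\mathcal AZ\|^2-\|Z\|^2\big|\le\delta\|Z\|^2,\qquad\|\mathcal P^*Z\|\le\delta\|Z\|\qquad(\operatorname{rank}Z\le2K).\tag{10}$$

*Proof.* Give $\mathcal A$ independent Gaussian entries of variance $1/N$, where $N=\lceil D_\delta Km\rceil$. For a sufficiently large $D_\delta$, the first bound holds with probability greater than $1/2$ [11, Theorem 2.3].

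Let $n_0=\lceil16N/(\delta^2m)\rceil$. Let $\mathcal A_0$ first set all columns after the $n_0$-th to zero and then apply $\mathcal A$. The Gaussian singular value bound [20, Theorem II.13] gives, with probability greater than $1/2$,
$$\mathcal A_0\mathcal A_0^*\succeq\frac{mn_0}{4N}I\succeq\frac4{\delta^2}I.$$
Fix an outcome with both properties. Then $\mathcal A$ is surjective, and $\mathcal P=\mathcal A_0^*(\mathcal A_0\mathcal A_0^*)^{-1/2}$ is an isometry with the required support. Setting columns to zero increases neither rank nor norm. Hence $\|\mathcal P^*Z\|\le\frac\delta2\sqrt{1+\delta}\,\|Z\|\le\delta\|Z\|$. ∎

*Proof of Theorem 3.4.* If $n_0>n$, the identity parameterization has all the required properties. Otherwise, take the maps from Lemma B.2. By (10) and polarization,
$$\|(I-\mathcal A^*\mathcal A)Z\|_{(K)}\le\delta\|Z\|\quad(\operatorname{rank}Z\le K),\qquad\|\mathcal A^*h\|_{(K)}\le\sqrt{1+\delta}\,\|h\|.\tag{11}$$

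**Step 1: the map is well defined.** By Lemma B.1 and (11), the map $X\mapsto\mathcal T(X+\mathcal A^*(\theta-\mathcal AX))$ is a $3\delta$-contraction of the closed set $\mathcal M_{\le k}$. It is uniformly Lipschitz in $\theta$. Its unique fixed point $X(\theta)$ is therefore Lipschitz, and its graph is semialgebraic.

Put $\rho=\theta-\mathcal AX$ and $Y=X+\mathcal A^*\rho$. The map $\Phi=\mathcal F(Y)+\mathcal P\rho$ of (4) is Lipschitz and semialgebraic. Its rank is at most $k+n_0$, which proves (b).

**Step 2: exact representation.** If $\operatorname{rank}W\le r$ and $\theta=\mathcal AW$, then $X=W$ is the fixed point. Thus $\Phi(\mathcal AW)=W$.

Conversely, suppose $W=\Phi(\theta)$ has rank at most $r$. Then $\mathcal P\rho=W-\mathcal F(Y)$ has rank at most $r+k$. By (10), $\|\rho\|=\|\mathcal P^*\mathcal P\rho\|\le\delta\|\rho\|$, so $\rho=0$. Hence $Y=X=\mathcal T(Y)$, which means $\operatorname{Re}\mathcal R(Y)=0$. Since $\phi$ takes values on the quarter circle, $\mathcal R(Y)=\mathrm iY$. It follows that $W=Y=X$ and $\theta=\mathcal AW$. This proves (a).

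**Step 3: regularity.** By Step 2, the complement of $\Theta_r$ is $\mathcal A(\mathcal M_{\le r-1})$. Its dimension is below $\dim\mathcal M_r\le N$, so $\Theta_r$ is dense.

If $\operatorname{rank}Y<r$, then $X=\mathcal T(Y)=Y$. Injectivity of $\mathcal A^*$ gives $\rho=0$ and $\Phi=Y$. Therefore $\operatorname{rank}Y\ge r$ throughout $\Theta_r$.

At such a point, $I-D\mathcal T(Y)(I-\mathcal A^*\mathcal A)$ is invertible. Indeed, by Lemma B.1 a matrix $Z$ in its kernel has rank at most $2k$, and then (11) gives $\|Z\|\le3\delta\|Z\|$. The implicit function theorem shows that $X$, and hence $\Phi$, is $C^2$ on $\Theta_r$. Differentiating $\Phi(\mathcal AW)=W$ along $\mathcal M_r$ also shows that the range of $J$ at $\mathcal AW$ contains $T_W$.

**Step 4: near-isometry.** At a point of $\Theta_r$, differentiate in a unit direction $h$. Write $H=\dot Y$ and $\dot F=D\mathcal F(Y)[H]$. Then
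$$\dot X=D\mathcal T(Y)[H],\qquad h=\mathcal A\dot X+\dot\rho,\qquad\mathcal A^*\dot\rho=H-\dot X,\qquad Jh=\dot F+\mathcal P\dot\rho.$$
Since $H=(I-\mathcal A^*\mathcal A)\dot X+\mathcal A^*h$, Lemma B.1 and (11) give
$$\|H\|_{(K)}\le3\delta\|H\|_{(K)}+\sqrt{1+\delta}.$$
Consequently $\|H\|_{(K)}\le2$, $\|\dot X\|\le6$, $\|\dot F\|\le6$, and $\|\dot\rho\|\le8$.

Expanding the two squared norms,
$$\|h\|^2=\|\mathcal A\dot X\|^2+2\langle\dot X,H-\dot X\rangle+\|\dot\rho\|^2,\qquad\|Jh\|^2=\|\dot F\|^2+2\langle\mathcal P^*\dot F,\dot\rho\rangle+\|\dot\rho\|^2.$$
Subtracting gives
$$\|Jh\|^2-\|h\|^2=\big(\|\dot F\|^2+\|\dot X\|^2-2\langle\dot X,H\rangle\big)+\big(\|\dot X\|^2-\|\mathcal A\dot X\|^2\big)+2\langle\mathcal P^*\dot F,\dot\rho\rangle.$$
By (9) and (10), the three terms have absolute values at most $36\delta$, $36\delta$, and $96\delta$. These sum to less than $\varepsilon$, which proves (3). ∎

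## C Proof of Theorem 3.5

**1. Rank-exact parameterizations.** Take $j$ large enough that $\operatorname{cond}(\theta_j)^2>2$. The operator $JJ^*$ on $T_{W_j}$ has extreme eigenvalues $s_{\min}^2$ and $s_{\max}^2>0$. For any $\eta$, one of them, say $\lambda$, satisfies
$$|1-\eta\lambda|\ge\frac{s_{\max}^2-s_{\min}^2}{s_{\max}^2+s_{\min}^2}\ge1-\frac2{\operatorname{cond}(\theta_j)^2}.$$
Let $G$ be a corresponding unit eigenvector. Choose a smooth curve of targets $W^\star(\xi)=W_j-\xi G+O(\xi^2)$ in $\mathcal M_r$.

At $\xi=0$, the point $\theta_j$ is fixed by gradient descent, and the update is $C^1$ in $(\theta,\xi)$ nearby. The first $T$ iterates therefore stay within $O(\xi)$ of $\theta_j$. Their residuals $R_t=\Phi(\theta^{(t)})-W^\star(\xi)$ satisfy
$$R_{t+1}=(I-\eta JJ^*)R_t+o(\xi),$$
with $J$ evaluated at $\theta_j$. Induction gives $R_t=\xi(1-\eta\lambda)^tG+o(\xi)$. Thus $\mathcal L_t/\mathcal L_0\to|1-\eta\lambda|^{2t}$ for each $t\le T$. Every sufficiently small $\xi>0$ gives the claimed bound.

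**2. The parameterization of Theorem 3.4.** Locally Lipschitz semialgebraic maps are semismooth [21]. This means that
$$\Phi(\theta^\star+h)=W^\star+Jh+o(\|h\|),$$
uniformly over Clarke Jacobians $J$ at $\theta^\star+h$. It applies to all the limiting Jacobians we allow, and these also satisfy (3).

Fix such a $J$ and let $f(y)=\mathcal L(W^\star+Jy)$. By (3), this function is $(1-\varepsilon)\mu$-strongly convex and $(1+\varepsilon)\beta$-smooth, with minimizer zero. A gradient step of size $\eta=1/((1+\varepsilon)\beta)$ therefore satisfies
$$\|h-\eta\nabla f(h)\|\le\Big(1-\frac{1-\varepsilon}{1+\varepsilon}\,\frac\mu\beta\Big)\|h\|.$$
By semismoothness and the Lipschitz continuity of $\nabla\mathcal L$, the actual update from $\theta^\star+h$ differs from this step by $o(\|h\|)$. Since $(1-\varepsilon)/(1+\varepsilon)>1-2\varepsilon$, the claimed contraction holds on a sufficiently small ball about $\theta^\star$. That ball is then invariant, so the contraction holds at every iteration. ∎
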